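# Comparing center-specific causal effects when the delta method fails

Claude

*Autonomous unpublished manuscript*

### Finite-sample confidence regions for polynomial functions of a Gaussian mean with known covariance

**Abstract.** When a multicenter trial is analyzed by pooling outcomes and standardizing to each center, a difference between center-specific effects is a product of effect modification and case-mix difference. Both factors can be small, and the delta method then fails. We address the general problem behind this failure. For a Gaussian vector with known covariance and any $k$ polynomial functions of its mean, we construct a confidence region that uses the ordinary $\chi^2_k$ quantile and has at least nominal coverage at every parameter value, in every dimension. The result extends to any function with a continuous unbiased estimator of polynomial growth. For a fixed scalar polynomial at a regular point, the interval has the Wald length up to a relative error of order $1/n$. For quadratic functions and confidence levels above $2/3$, its expected length is optimal at every parameter value, up to a constant that does not depend on the dimension. For trials with a fixed number of centers, we obtain simultaneous intervals and a homogeneity test that are uniformly valid in large samples. They assume no center-outcome associations, a correct linear outcome model, and moment and leverage conditions, and they allow more covariates than patients in a center.

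## 1 Background

Robertson, Steingrimsson, Joyce, Stuart and Dahabreh [1] showed how to estimate the treatment effect in the population underlying each center of a trial. If center membership does not predict the outcome once covariates and treatment are known, all centers can contribute to each estimate. They also proposed comparing these estimates to assess homogeneity, and used an omnibus Wald test for that purpose.

This comparison is harder than it appears. Under the pooling condition, two centers have different effects only if some covariate modifies the effect and is also distributed differently in them. When neither happens, the first-order variance of the estimated difference is zero. When both happen weakly, the estimated difference need not be approximately normal, and its law depends on parameters that cannot be estimated accurately enough. A trial with a common protocol and modest effect modification may well be in this situation.

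The underlying problem is inference about a nonlinear function $f(\theta)$ near points where its derivative loses rank. Wald and likelihood ratio statistics have nonstandard limits there [2, 3], and Wald statistics can diverge under polynomial null hypotheses [4]. Several remedies are available. Projecting a confidence ellipsoid for $\theta$ is valid, and has been used for cross-site heterogeneity [5], but its critical value grows with the dimension of $\theta$. Andrews and Mikusheva [6] obtain smaller critical values from a curvature bound, an approach applied to quadratic forms in [7]. Their values approach the projection value when the curvature is large. The HulC [8] requires control of median bias and gives longer intervals in regular problems.

The closest statistical work is that of Bei and Navjeevan [9]. For a scalar function of a two-dimensional parameter, they give conditions under which the usual chi-square critical value remains uniformly valid. Otherwise they use a bootstrap critical value based on a quadratic approximation.

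Here we show that, for polynomial functions of a Gaussian mean with known covariance, the critical value never needs to change. One averaging step, inserted into the profile likelihood construction, gives finite-sample coverage for any number of functions, any degree and any dimension (Theorem 1). We are not aware of an earlier result of this generality. We transfer it to non-Gaussian data with estimated covariances in large samples (Theorems 2 and 3), and bound its cost in length (Theorem 4).

The proof uses Eldan's stochastic localization [10] and is modeled on Klartag's argument in [11]. Klartag decomposes a complex Gaussian measure into low-rank Gaussians centered on a fiber of a holomorphic map, which identifies a large fiber in Gromov's waist inequality [12]. He notes that keeping the centers on the fiber is an obstacle for real maps. We instead hold the conditional mean of an estimator fixed. Decompositions that preserve prescribed integrals are also a known idea [13, 14]. The new step is to turn such a decomposition, which depends on the unknown parameter, into a region computed from the data alone.

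## 2 Study design and causal quantities of interest

The trial has $m$ centers, regarded as fixed. Center $c$ contributes $n_c$ independent and identically distributed observations $(X_i,C_i=c,A_i,Y_i)$, where $X$ denotes baseline covariates, $A\in\{0,1\}$ treatment and $Y$ the outcome. Centers are independent, and $n=\sum_c n_c$.

With potential outcomes $Y^a$, the center-specific average treatment effects are
$$\delta_c=\mathrm E[Y^1-Y^0\mid C=c].$$
We seek simultaneous intervals for $\ell^\top\delta$, where $\ell$ ranges over a prespecified $k$-dimensional subspace $\mathcal L\subseteq\mathbb R^m$. A single center or a single comparison has $k=1$. The set of all contrasts has $k=m-1$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. The $1-\alpha$ quantile of $\chi^2_k$ is $r_\alpha^2$.

## 3 Identification

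**Identifiability conditions:** We use the four conditions of [1].

- *A1.* $Y=Y^a$ whenever $A=a$.
- *A2.* $Y^a\perp\!\!\!\perp A\mid X,C$.
- *A3.* Both treatments have positive probability given $(X,C)$.
- *A4 (no center-outcome associations).* $Y\perp\!\!\!\perp C\mid X,A$.

**Identification:** Under these conditions, $\mathrm E[Y^a\mid C=c]=\mathrm E\big[\mathrm E[Y\mid X,A=a]\mid C=c\big]$ [1]. Suppose that, for a known feature vector $b(X)\in\mathbb R^p$,
$$\mathrm E[Y\mid X,A=a]=b(X)^\top\beta_a. \tag{1}$$
This is no restriction when $X$ takes finitely many values and $b$ lists their indicators. With $\beta=\beta_1-\beta_0$ and $\mu_c=\mathrm E[b(X)\mid C=c]$, we obtain $\delta_c=\mu_c^\top\beta$.

## 4 Estimation and inference

### 4.1 The estimator and its Gaussian model

Let $\hat\beta$ be the difference between the least squares coefficients in the two arms, pooled over centers. Let $\hat\mu_c$ be the mean of $b(X)$ in center $c$, and put $\hat\delta_c=\hat\mu_c^\top\hat\beta$. This is the outcome-model estimator of [1]. With saturated features it equals their doubly robust estimator, because the residuals sum to zero in each covariate cell of each arm.

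In the *Gaussian multicenter model*, $\hat\beta\sim N(\beta,\Omega)$ and $\hat\mu_c\sim N(\mu_c,\Sigma_c)$ are independent, with known covariances. Write
$$\mu_\ell=\sum_c\ell_c\mu_c,\qquad \Sigma_\ell=\sum_c\ell_c^2\Sigma_c,$$
and use the same notation for estimates. Then $\ell^\top\hat\delta$ is unbiased, with variance
$$v(\ell)^2=\mu_\ell^\top\Omega\mu_\ell+\beta^\top\Sigma_\ell\beta+\operatorname{tr}(\Sigma_\ell\Omega). \tag{2}$$
For a contrast, the first term measures case-mix differences and the second measures effect modification. The usual delta method argument requires that these two terms dominate the third.

### 4.2 A finite-sample confidence region

Let $Z\sim N_d(\theta,\Gamma)$, where $\Gamma$ is known and may be singular. Let $g:\mathbb R^d\to\mathbb R^k$ be continuous with at most polynomial growth, and let $f(\theta)=\mathrm E_\theta\,g(Z)$ be the target.

Every polynomial map $f$ arises in this way. Its unbiased estimator is the real polynomial
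$$g(z)=\mathrm E\,f(z+\mathrm i\,\Gamma^{1/2}G),\qquad G\sim N_d(0,I),\quad \mathrm i^2=-1. \tag{3}$$
For a scalar quadratic, this is $f-\tfrac12\operatorname{tr}(\Gamma\nabla^2f)$.

With $\zeta\sim N_k(0,I)$, define the compact set
$$\mathcal R_r(z)=\Big\{\mathrm E_\zeta\, g\big(z+V(w+\zeta)\big)\ :\ V\in\mathbb R^{d\times k},\ VV^\top\preceq\Gamma,\ w\in\mathbb R^k,\ |w|\le r\Big\}. \tag{4}$$

**Theorem 1.** *In this setting, for all $d$, $k$, $\theta$, $\Gamma$ and $r\ge0$,*
$$\Pr\nolimits_\theta\big[f(\theta)\in\mathcal R_r(Z)\big]\ \ge\ \Pr[\chi^2_k\le r^2].$$

The proof is in Appendix 1. For linear $g$ with nonsingular variance, (4) is the Wald ellipsoid and equality holds, so the bound cannot be improved.

Each $V$ describes a Gaussian submodel of dimension at most $k$ through the observed point. Within it, $z+Vw$ ranges over the usual confidence ball, and the average over $\zeta$ is the mean of the estimator in that submodel. Theorem 1 says that the union of these low-dimensional answers is valid for the full problem. If $\zeta$ is omitted and $g=f$, then (4) is the profile likelihood region.

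A Taylor bound gives a closed form. For twice continuously differentiable $g$ and $u\in\mathbb R^k$, put
$$s(u)=\big|\Gamma^{1/2}\nabla(u^\top g)(Z)\big|,\qquad \lambda(u)=\sup_z\big\|\Gamma^{1/2}\nabla^2(u^\top g)(z)\,\Gamma^{1/2}\big\|.$$
Thus $s(u)$ is the ordinary delta method standard error.

**Corollary 1.** *For such $g$ in the setting of Theorem 1, with probability at least $\Pr[\chi^2_k\le r^2]$,*
$$\big|u^\top\{g(Z)-f(\theta)\}\big|\le r\,s(u)+\tfrac12(r^2+k)\,\lambda(u)\qquad\text{for all }u\in\mathbb R^k. \tag{5}$$

These are Scheffé intervals with one added term. For $k=1$, a similar bound around the median of $g(Z)$ follows from Gaussian isoperimetry. Inequality (5) is centered at the target and is simultaneous over $k$ dimensions.

In the Gaussian multicenter model, the standardized Hessian of $\ell^\top\hat\delta$ has zero diagonal blocks, and its off-diagonal block stacks the matrices $\ell_c\Sigma_c^{1/2}\Omega^{1/2}$. Hence (5) holds over $\ell\in\mathcal L$ with
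$$s(\ell)^2=\hat\mu_\ell^\top\Omega\hat\mu_\ell+\hat\beta^\top\Sigma_\ell\hat\beta,\qquad \lambda(\ell)^2=\|\Omega^{1/2}\Sigma_\ell\Omega^{1/2}\|. \tag{6}$$
For a single comparison, the 95% half-width is about $1.96\,s+2.42\,\lambda$.

### 4.3 Inference with trial data

Let $\hat\Sigma_c$ be the unbiased sample covariance of $b(X)$ in center $c$, divided by $n_c$. With $b_i=b(X_i)$, residuals $\hat e_i$ and $\hat G_a=\sum_{i:A_i=a}b_ib_i^\top$, let
$$\hat\Omega=\sum_{a=0}^1\hat G_a^{-1}\Big(\sum_{i:A_i=a}\hat e_i^2\,b_ib_i^\top\Big)\hat G_a^{-1}.$$
Define $\hat s$ and $\hat\lambda$ by inserting these estimates in (6).

Consider a sequence of trials with $m$ fixed and $\min_c n_c\to\infty$. The distributions, the features and $p$ may all change with $n$. For a constant $K$ and a sequence $\rho_n\to0$, assume the following.

- *B1 (outcomes).* Model (1) holds, $|Y|\le K$, and $\operatorname{Var}[Y\mid X,A]\ge1/K$.
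- *B2 (moments).* For all $c$ and all $x\in\mathbb R^p$,
$$\mathrm E\big[\{x^\top(b(X)-\mu_c)\}^4\mid C=c\big]\le\rho_n\,n_c\operatorname{Var}[x^\top b(X)\mid C=c]^2.$$
- *B3 (leverage).* For $a=0,1$, the matrix $G_a=\mathrm E\,\hat G_a$ is invertible and $b_i^\top G_a^{-1}b_i\le\rho_n/\log n$ almost surely.

**Theorem 2.** *Under A1–A4 and B1–B3, along every such sequence,*
$$\liminf_{n\to\infty}\ \Pr\Big[\,|\ell^\top(\hat\delta-\delta)|\le r_\alpha\hat s(\ell)+\tfrac12(r_\alpha^2+k)\hat\lambda(\ell)\ \text{ for all }\ell\in\mathcal L\Big]\ge1-\alpha. \tag{7}$$

The proof is in Appendix 2. Because the sequence is arbitrary, validity is uniform over the laws satisfying the conditions. No lower bound is placed on effect modification or on case-mix differences, and no model for center membership is fitted.

Condition B2 holds whenever linear combinations of the features have bounded kurtosis, whatever $p$ is. Condition B3 concerns only the pooled sample, so a small center may have $n_c<p$. For saturated features, B2 holds if the nonzero expected cell counts in each center diverge uniformly. Condition B3 then holds if the smallest pooled expected cell count in each arm grows faster than $\log n$.

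In fixed dimension, Theorem 1 also transfers to any scalar polynomial and any asymptotically normal estimator.

**Theorem 3.** *Let $k=1$, let $d$ be fixed, and let $f_n$ be polynomials of bounded degree. For arbitrary sequences $\theta_n$ and $\Gamma_n$, suppose that*
$$\hat\theta=\theta_n+\Gamma_n^{1/2}Z_n,\qquad\hat\Gamma=\Gamma_n^{1/2}S_n\Gamma_n^{1/2},$$
*where $Z_n\to N_d(0,I)$ in distribution and $S_n\to I$ in probability. Compute (3) and (4) with $\hat\Gamma$ in place of $\Gamma$. Then*
$$\liminf_{n\to\infty}\Pr\big[f_n(\theta_n)\in\mathcal R_{r_\alpha}(\hat\theta)\big]\ge1-\alpha.$$

The proof is in Appendix 3. No tuning sequence is needed, and any number of derivatives of $f_n$ may vanish at $\theta_n$.

### 4.4 Efficiency considerations

Theorem 4, proved in Appendix 4, compares (4) with the Wald region and with every other valid procedure.

**Theorem 4.** *Let $Z\sim N_d(\theta,\Gamma)$ with $\Gamma$ known. Let $f$ be a polynomial map of degree at most $D$, let $g$ be given by (3), and write $\mathcal R=\mathcal R_{r_\alpha}(Z)$.*

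*(a) Fix $f$, $\theta$ and $\Gamma_0$, and let $\Gamma=\Gamma_0/n$. The Hausdorff distance between $\mathcal R$ and the Wald ellipsoid is $O_p(1/n)$. If $k=1$ and $\nabla f(\theta)^\top\Gamma_0\nabla f(\theta)>0$, the ratio of their lengths is $1+O_p(1/n)$.*

*(b) Let $\alpha<1/3$, and let $\sigma_u(\theta)$ be the standard deviation of $u^\top g(Z)$. Let $J$ be any interval that covers $u^\top f$ with probability at least $1-\alpha$ at all parameter values. Then, for every $\theta$,*
$$\mathrm E_\theta\operatorname{length}(u^\top\mathcal R)\le C_1\,\sigma_u(\theta),\qquad \mathrm E_\theta\operatorname{length}(J)\ge C_2\,\sigma_u(\theta).$$
*The positive constants depend only on $(\alpha,k,D,d)$. If $D\le2$, they depend only on $(\alpha,k)$, and the upper bound also holds for the intervals (5).*

Center-specific effects are quadratic in $(\mu,\beta)$. In the Gaussian multicenter model, the best attainable expected length for $\ell^\top\delta$ is therefore of order $v(\ell)$ at each parameter value, and (5) attains this order for any number of covariates.

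## 5 Assessing homogeneity of center-specific treatment effects

To test $H_0:\delta_1=\cdots=\delta_m$, let $\mathcal L$ be the space of contrasts and reject if some interval in (7) excludes zero. Equivalently, reject if
$$\inf\big\{r_\alpha\hat s(\ell)+\tfrac12(r_\alpha^2+m-1)\hat\lambda(\ell)\ :\ \ell\in\mathcal L,\ \ell^\top\hat\delta=1\big\}<1.$$
This is a convex program, because $\hat s$ and $\hat\lambda$ are seminorms. With known covariances, the test has level $\alpha$ in the Gaussian multicenter model. Under the conditions of Theorem 2, it has uniform asymptotic level $\alpha$.

Dropping $\hat\lambda$ gives the omnibus Wald test. Appendix 5 shows that neither this test nor profile likelihood is valid in general.

**Proposition 1.** *In the Gaussian multicenter model, parameters and (possibly singular) covariances can be chosen so that:*

*(a) with ten centers, the nominal 5% Wald test rejects a true $H_0$ with probability above $0.13$, and with enough centers this probability can be arbitrarily close to $1/2$;*

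*(b) with enough centers, the profile likelihood region for $\delta$, calibrated by $\chi^2_m$, has coverage arbitrarily close to zero.*

The amount of heterogeneity can be assessed as well. For fixed weights $\pi_c$ summing to one, the between-center variance $\sum_c\pi_c(\delta_c-\sum_j\pi_j\delta_j)^2$ is a quartic in $(\mu,\beta)$. Its gradient vanishes throughout $H_0$. Its first three derivatives all vanish when there is neither effect modification nor case-mix variation, so even a quadratic approximation fails there. Theorem 1 gives a valid interval for it in the Gaussian model, and Theorem 3 does so in large samples for fixed $p$.

## 6 Discussion

For a polynomial function of a Gaussian mean with known covariance, one region with the usual chi-square quantile is valid at regular and singular points alike. The analyst need not decide which case applies. Theorem 1 uses nothing specific to trials. It applies equally to Gaussian models for indirect effects with many mediators, products of path coefficients, and variance components.

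The results have limits. The finite-sample guarantee requires normality and a known covariance, and the results for trial data are asymptotic. Coverage can exceed the nominal level, especially near singular points; compare the impossibility results in [9]. Computing (4) for a general polynomial requires global optimization, although (5) and (7) are explicit. Theorem 2 assumes A4 and model (1), and does not cover the machine learning versions of the doubly robust estimator in [1]. Finally, Proposition 1 uses unfavorable covariances and does not show that the data analysis in [1] is in error. We report no simulations.

## References

[1] S. E. Robertson, J. A. Steingrimsson, N. R. Joyce, E. A. Stuart, and I. J. Dahabreh, "Center-specific causal inference with multicenter trials," arXiv:2104.05905, 2021.

[2] M. Drton, "Likelihood ratio tests and singularities," *Annals of Statistics*, vol. 37, 2009.

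[3] M. Drton and H. Xiao, "Wald tests of singular hypotheses," *Bernoulli*, vol. 22, 2016.

[4] J.-M. Dufour, E. Renault, and V. Zinde-Walsh, "Wald tests when restrictions are locally singular," *Annals of Statistics*, vol. 53, 2025.

[5] T. Hoshino, "Identifying and measuring treatment-effect heterogeneity across sites through within-site randomization," arXiv:2610.15531, 2026.

[6] I. Andrews and A. Mikusheva, "A geometric approach to nonlinear econometric models," *Econometrica*, vol. 84, 2016.

[7] P. Kline, R. Saggio, and M. Sølvsten, "Leave-out estimation of variance components," *Econometrica*, vol. 88, 2020.

[8] A. K. Kuchibhotla, S. Balakrishnan, and L. Wasserman, "The HulC: Confidence regions from convex hulls," arXiv:2105.14577, 2021.

[9] X. Bei and M. Navjeevan, "Inference under first-order degeneracy," arXiv:2602.07377, 2026.

[10] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geometric and Functional Analysis*, vol. 23, 2013.

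[11] B. Klartag, "Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets," arXiv:1702.02315, 2017.

[12] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geometric and Functional Analysis*, vol. 13, 2003.

[13] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Structures & Algorithms*, vol. 4, 1993.

[14] R. Eldan, "Analysis of high-dimensional distributions using pathwise methods," *Proceedings of the International Congress of Mathematicians*, 2022.

[15] V. I. Rotar', "Limit theorems for polylinear forms," *Journal of Multivariate Analysis*, vol. 9, 1979.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.

[17] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

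## Appendix 1 Finite-sample coverage

**Change of coordinates:** For a $d\times d$ matrix $T$ and $S\succeq0$, the matrices $V$ with $VV^\top\preceq TST^\top$ are exactly those of the form $TS^{1/2}W$ with $\|W\|\le1$. Hence the region for $g$ at $\theta+Tz$, with covariance $TST^\top$, equals the region for $g(\theta+T\,\cdot)$ at $z$, with covariance $S$. Formula (3) respects the same substitution.

**Proof of Theorem 1.** By the change of coordinates, take $\theta=0$ and $\Gamma=I$. Assume first that $g$ is twice continuously differentiable, with derivatives of polynomial growth. For $x\in\mathbb R^d$, $Q\succeq0$ and $G\sim N_d(0,I)$, put
$$F(x,Q)=\mathrm E\,g(x+Q^{1/2}G),\qquad \dot F(x,Q)=\mathrm E\,Dg(x+Q^{1/2}G).$$
The $k\times d$ matrix $\dot F$ is the derivative of $F$ in $x$.

*Step 1: reveal the noise in small pieces.* Fix $\eta>0$, and let $\xi_0,\xi_1,\ldots$ be independent standard normal variables. Start from $(x_0,Q_0)=(0,I)$.

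If $\operatorname{rank}Q_j>k$, the subspace $\operatorname{range}Q_j\cap\ker\dot F(x_j,Q_j)$ is nonzero. Choose a unit vector $u_j$ in it. Normalizing the first nonzero column of the orthogonal projector onto the subspace gives a measurable choice. With $Q_j^+$ the pseudoinverse, set
$$t_j=\min\Big\{\eta,\ \frac1{u_j^\top Q_j^+u_j}\Big\},\qquad x_{j+1}=x_j+\sqrt{t_j}\,\xi_ju_j,\qquad Q_{j+1}=Q_j-t_ju_ju_j^\top.$$
If $\operatorname{rank}Q_j\le k$, set $t_j=0$ and leave the state unchanged.

The second entry in the minimum is the largest $t$ for which $Q_j-tu_ju_j^\top\succeq0$, and at that value the rank drops by one. So $0\preceq Q_{j+1}\preceq Q_j$, and each active step lowers the trace by $\eta$ or lowers the rank by one. After $L=\lceil d/\eta\rceil+d$ steps, $\operatorname{rank}Q_L\le k$.

Write $Q_L=VV^\top$, with $V\in\mathbb R^{d\times k}$ chosen measurably. Take $w\sim N_k(0,I)$ independent of the $\xi_j$, and define
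$$Z=x_L-Vw.$$
Let $\mathcal F_j=\sigma(\xi_0,\ldots,\xi_{j-1})$. We claim that
$$Z\mid\mathcal F_j\sim N(x_j,Q_j),\qquad 0\le j\le L. \tag{8}$$
This is clear for $j=L$. Given $\mathcal F_j$, the matrix $Q_{j+1}$ is fixed and $x_{j+1}\sim N(x_j,\,Q_j-Q_{j+1})$. So (8) follows by backward induction. In particular, $Z\sim N_d(0,I)$.

*Step 2: the conditional mean of $g$ barely moves.* By (8),
$$M_j=F(x_j,Q_j)=\mathrm E[g(Z)\mid\mathcal F_j]$$
is a martingale with $M_0=f(0)$. Condition on $\mathcal F_j$ at an active step. Then $M_{j+1}=\varphi(\xi_j)$, where $\varphi(y)=F(x_j+\sqrt{t_j}\,y\,u_j,\ Q_{j+1})$. The choice of $u_j$ gives
$$\mathrm E\,\varphi'(\xi_j)=\sqrt{t_j}\,\dot F(x_j,Q_j)u_j=0.$$
Apply the Gaussian Poincaré inequality, $\operatorname{Var}h(\xi)\le\mathrm E\,h'(\xi)^2$, to each coordinate of $\varphi$ and then to each coordinate of $\varphi'$. Together with Jensen's inequality, this gives
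$$\mathrm E\big[|M_{j+1}-M_j|^2\mid\mathcal F_j\big]\le\mathrm E|\varphi'(\xi_j)|^2\le\mathrm E|\varphi''(\xi_j)|^2\le\eta^2\,\mathrm E\big[|D^2g(Z)|^2\mid\mathcal F_j\big],$$
where $|D^2g|^2$ is the sum of squares of all second partial derivatives. Martingale increments are orthogonal, so
$$\mathrm E|M_L-f(0)|^2\le L\eta^2\,\mathrm E|D^2g(G)|^2=O(\eta). \tag{9}$$

*Step 3: the final conditional mean lies in the region.* Since $x_L=Z+Vw$,
$$M_L=\mathrm E_\zeta\, g(x_L+V\zeta)=\mathrm E_\zeta\, g\big(Z+V(w+\zeta)\big).$$
This belongs to $\mathcal R_r(Z)$ whenever $|w|\le r$. By (9) and Markov's inequality, for each $\varepsilon>0$,
$$\Pr\big[\operatorname{dist}\{f(0),\mathcal R_r(Z)\}\le\varepsilon\big]\ge\Pr[\chi^2_k\le r^2]-O(\eta)/\varepsilon^2.$$
The left side depends only on the law of $Z$, and hence not on $\eta$. Let $\eta\to0$ and then $\varepsilon\to0$. Because $\mathcal R_r(Z)$ is closed, the theorem follows for smooth $g$.

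*Step 4: remove smoothness.* For general $g$, let $g_j(z)=\mathrm E\,g(z+G/j)$. Each $g_j$ is smooth, with derivatives of polynomial growth. Also $g_j\to g$ locally uniformly, under a common polynomial bound. Thus $\mathrm E\,g_j(Z)\to f(0)$, and for each $z$ the expectations in (4) converge uniformly in $(V,w)$. If coverage holds at $z$ for infinitely many $g_j$, it therefore holds at $z$ for $g$. The reverse Fatou lemma completes the proof. ∎

**Proof of Corollary 1.** On the event in Theorem 1, $f(\theta)=\mathrm E_\zeta\, g(Z+\Gamma^{1/2}W(w+\zeta))$ for some $\|W\|\le1$ and $|w|\le r$. Expand $u^\top g$ around $Z$. After averaging over $\zeta$, the linear term is at most $r\,s(u)$ in absolute value. The remainder is at most $\tfrac12\lambda(u)\,\mathrm E|w+\zeta|^2\le\tfrac12(r^2+k)\lambda(u)$. ∎

## Appendix 2 Large-sample validity in the trial

We need an invariance principle for quadratic forms, of the kind studied in [15]. We prove the version required here.

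**Lemma 1.** *For each $n$, let $U=\sum_iU_i$ be a sum of independent centered vectors of arbitrary dimension, and let $\tilde U\sim N(0,\Gamma)$. Suppose that, with $\rho\to0$,*
$$(1-\rho)\Gamma\preceq\operatorname{Var}U\preceq(1+\rho)\Gamma,\qquad\sum_i\mathrm E(x^\top U_i)^4\le\rho\,(x^\top\Gamma x)^2\ \text{ for all }x.$$
*Let $q$ have a fixed number of coordinates, each affine or of the form $x\mapsto|a+Qx|^2$, with $\mathrm E|q(\tilde U)|=O(1)$. Here $\Gamma$ and $q$ may depend on $n$. Then $\mathrm E\,h(q(U))-\mathrm E\,h(q(\tilde U))\to0$ for every bounded Lipschitz $h$.*

**Proof.** Fix an integer $T$. For a quadratic coordinate, let $\Pi$ project onto the span of $a$ and the leading $T$ eigenvectors of $Q\Gamma Q^\top$. With $R=(I-\Pi)Q$,
$$|a+QU|^2=|\Pi(a+QU)|^2+|RU|^2.$$
The matrix $\Xi=R\Gamma R^\top$ has trace $O(1)$ and norm $O(1/T)$. We have $\mathrm E|RU|^2=\operatorname{tr}\Xi+o(1)$. Cauchy–Schwarz, applied to pairs of rows of $R$, gives $\sum_i\mathrm E|RU_i|^4\le\rho(\operatorname{tr}\Xi)^2$. Hence
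$$\operatorname{Var}|RU|^2\le\rho(\operatorname{tr}\Xi)^2+2(1+\rho)^2\operatorname{tr}(\Xi^2)=o(1)+O(1/T).$$
Likewise, $|R\tilde U|^2$ has mean $\operatorname{tr}\Xi$ and variance $O(1/T)$. Replacing these terms by $\operatorname{tr}\Xi$ changes each expectation of $h$ by $o(1)+O(T^{-1/2})$.

What remains is a fixed bounded continuous function of a bounded number of affine forms with bounded means and variances. Along any subsequence on which their means and covariances converge, the Lyapunov central limit theorem gives the same limit for $U$ and $\tilde U$. Finally let $T\to\infty$. ∎

The lemma holds along every sequence, so its conclusion is uniform given $\rho$ and a bound on $\mathrm E|q(\tilde U)|$. It can therefore be applied conditionally when its hypotheses hold in probability.

**Proof of Theorem 2.**

*Step 1: the regression.* Call $(X_i,C_i,A_i)_{i\le n}$ the design. By A4 and B1, the errors $e_i=Y_i-b_i^\top\beta_{A_i}$ are independent and centered given the design. They are bounded by $2K$, with conditional variances $\sigma_i^2\in[1/K,K^2]$. Write $\hat B\simeq B$ if $(1-o_p(1))B\preceq\hat B\preceq(1+o_p(1))B$.

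The matrix Chernoff inequality [16] states the following. If independent positive semidefinite $p\times p$ matrices have norms at most $R$ and expectations summing to $I$, their sum is within $\varepsilon\in(0,1)$ of $I$ except with probability at most $2p\exp\{-\varepsilon^2/(3R)\}$.

Condition B3 gives $p=\operatorname{tr}(G_a^{-1}G_a)\le n$ eventually. After standardization, it also gives $R=o(1/\log n)$ for each of the following sums. Therefore
$$\hat G_a\simeq G_a,\qquad\sum_{i:A_i=a}\sigma_i^2b_ib_i^\top\simeq D_a,\qquad\sum_{i:A_i=a}e_i^2b_ib_i^\top\simeq D_a,$$
where $D_a$ is the common expectation of the last two sums and $G_a/K\preceq D_a\preceq K^2G_a$.

The largest leverage $h_*=\max_ib_i^\top\hat G_{A_i}^{-1}b_i$ is thus $o_p(1/\log n)$. Each $\hat e_i-e_i$ is a linear combination of the errors whose squared coefficients sum to at most $h_*$. Hoeffding's inequality and a union bound give $\max_i|\hat e_i-e_i|=o_p(1)$.

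Put $\Omega=\sum_aG_a^{-1}D_aG_a^{-1}$. Treating each arm in coordinates where $G_a=I$, we obtain
$$\hat\Omega\simeq\Omega,\qquad\operatorname{Var}[\hat\beta\mid\text{design}]\simeq\Omega.$$
For any $x$, we can write $x^\top(\hat\beta-\beta)=\sum_i\gamma_ie_i$, and Cauchy–Schwarz gives $\max_i\gamma_i^2\le h_*\sum_i\gamma_i^2$. So, given the design, $\hat\beta-\beta$ satisfies both displayed hypotheses of Lemma 1 with $\Gamma=\Omega$ and $\rho=o_p(1)$.

The intervals are invariant under invertible linear changes of the features, so from now on take $\Omega=I$.

*Step 2: normalization.* Let $\Sigma_c=\operatorname{Var}\hat\mu_c$, and define $v$ and $\lambda$ by (2) and (6). If $v(\ell)=0$, then $\mu_\ell=\hat\mu_\ell=0$ and $\hat\Sigma_\ell=0$ almost surely. Such directions affect neither side of the inequality in (7), and we discard them.

It suffices to prove the claim along a further subsequence of any given subsequence. Take one on which the remaining dimension $k'\le k$ is constant. The case $k'=0$ is trivial. Otherwise, identify the remaining space with $\mathbb R^{k'}$ through a $v$-orthonormal basis, and let $\mathbb S$ be its unit sphere. Define
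$$N(\ell)=\ell^\top(\hat\delta-\delta),\qquad S(\ell)=|\hat\mu_\ell|^2+\hat\beta^\top\hat\Sigma_\ell\hat\beta.$$
Then $\hat s^2=(1+o_p(1))S$ uniformly. Let $(\tilde N,\tilde S)$ be the corresponding forms in the Gaussian multicenter model, using the true $\Sigma_c$. These are tight. Each pair is determined by its values at the basis vectors and their pairwise sums.

*Step 3: Gaussian replacement.* Given the design, those values are affine functions, or squared norms of affine functions, of $\hat\beta-\beta$. The moment bound in Lemma 1 holds in probability, because
$$|\hat\mu_\ell|^2,\qquad\{(\hat\mu_\ell-\mu_\ell)^\top\beta\}^2,\qquad\beta^\top\hat\Sigma_\ell\beta,\qquad\operatorname{tr}\hat\Sigma_\ell$$
all have expectation at most $v(\ell)^2$. So we may replace $\hat\beta$ in $(N,S)$ by $\tilde\beta\sim N(\beta,I)$, independent of the data, without changing the limit laws.

By B2 and the formula for the variance of a sample variance,
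$$\operatorname{Var}(x^\top\hat\Sigma_cx)\le\rho_n(x^\top\Sigma_cx)^2\qquad\text{for every nonrandom }x. \tag{10}$$
Applying this conditionally at $x=\tilde\beta$, we may also replace $\hat\Sigma_c$ by $\Sigma_c$.

Now condition on $\tilde\beta$ and apply Lemma 1 to $U=(\hat\mu_c-\mu_c)_{c\le m}$. The fourth-moment hypothesis follows from B2. The moment bound holds in probability because $\mathrm E\tilde N(\ell)^2=v(\ell)^2$ and $\mathrm E\tilde S(\ell)\le2v(\ell)^2$. Thus, along a subsequence, $(N,S)$ and $(\tilde N,\tilde S)$ converge in law to the same limit $(N_\infty,S_\infty)$.

*Step 4: the correction term.* The seminorms $\lambda$ satisfy $\lambda\le v$. Along a subsequence they converge uniformly on $\mathbb S$ to some $\lambda_\infty$.

For fixed $\ell\in\mathbb S$, apply (10) to a leading eigenvector of $\Sigma_\ell$. This gives $\hat\lambda(\ell)\ge\lambda(\ell)-o_p(1)$. Moreover,
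$$\hat\lambda(\ell)^2\le\|\hat\Omega\|\operatorname{tr}\hat\Sigma_\ell\le O_p(1)\,v(\ell)^2$$
uniformly in $\ell$, so the seminorm $\hat\lambda$ has Lipschitz constant $O_p(1)$. A finite net then yields $\hat\lambda\ge\lambda_\infty-o_p(1)$ uniformly on $\mathbb S$.

*Step 5: conclusion.* Put
$$\Delta_r=\max_{\ell\in\mathbb S}\big\{|N_\infty(\ell)|-r\,S_\infty(\ell)^{1/2}-\tfrac12(r^2+k)\lambda_\infty(\ell)\big\}.$$
Corollary 1 and the portmanteau theorem give $\Pr[\Delta_r\le0]\ge\Pr[\chi^2_k\le r^2]$. By Steps 2–4, the lower limit in (7) along our subsequence is at least $\Pr[\Delta_{r_\alpha}<0]$. It remains to show that $\Delta_r$ is almost surely strictly decreasing in $r$, since we can then let $r\uparrow r_\alpha$.

For this, it suffices that $S_\infty+\lambda_\infty>0$ throughout $\mathbb S$. Fix $\ell\in\mathbb S$ with $\lambda_\infty(\ell)=0$. The variable $\tilde S(\ell)^{1/2}$ is a $\lambda(\ell)$-Lipschitz function of a standard Gaussian vector, so its variance tends to zero by the Poincaré inequality. Its second moment is $v(\ell)^2+\operatorname{tr}\Sigma_\ell\ge1$. Hence $S_\infty(\ell)\ge1$ almost surely. By continuity and a countable dense subset, this holds simultaneously for all such $\ell$. ∎

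## Appendix 3 General polynomials with estimated covariance

**Proof of Theorem 3.** By the change of coordinates in Appendix 1, we may work with the polynomial $f_n(\theta_n+\Gamma_n^{1/2}\,\cdot)-f_n(\theta_n)$, the observation $Z_n$ and the covariance $S_n$. The value to be covered is zero.

If the polynomial is identically zero, coverage is certain. Otherwise, rescale its coefficient vector to unit length and pass to a subsequence converging to a nonconstant polynomial $f$ with $f(0)=0$.

The endpoints of (4) are continuous in the coefficients, the observation and the covariance. So the lower limit of coverage is at least $\Pr[0\in\operatorname{int}\mathcal R_{r_\alpha}(Z)]$, computed for $f$ with $Z\sim N_d(0,I)$. By Theorem 1, it suffices to show that for $r'<r$,
$$\mathcal R_{r'}(Z)\subset\operatorname{int}\mathcal R_r(Z)\quad\text{almost surely.}$$

Suppose the upper endpoints of the two intervals coincide at $z$. Then the maximum defining the upper endpoint of $\mathcal R_r(z)$ is attained at some $(V,w_0)$ with $|w_0|<r$. The polynomial
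$$P(x,t)=\mathrm E\,g\big(z+V(x+\sqrt t\,\zeta)\big)$$
solves the heat equation $\partial_tP=\tfrac12\partial_x^2P$. For $0<t\le1$ and $|x|\le r\sqrt t$, its value lies in $\mathcal R_r(z)$, as the pair $(\sqrt t\,V,\ x/\sqrt t)$ shows.

Thus $P$ attains its maximum over a small rectangle $[w_0-\varepsilon,w_0+\varepsilon]\times[1-\varepsilon,1]$ at $(w_0,1)$. By the strong maximum principle it is constant on that rectangle, and being a polynomial it is constant everywhere. The upper endpoint therefore equals $P(0,0)=g(z)$.

This forces $\nabla g(z)=0$, since otherwise $V=\varepsilon\nabla g(z)$ and $w=r$ would give a larger value for small $\varepsilon$. The critical points of the nonconstant polynomial $g$ form a null set. The same argument applies to the lower endpoint. ∎

## Appendix 4 Length of the intervals

**Proof of Theorem 4(a).** Write $r=r_\alpha$ and $V=\Gamma^{1/2}W$. The coefficients of $g-f$ are $O(1/n)$. Uniformly over $\|W\|\le1$ and $|w|\le r$, the expectation in (4) is therefore
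$$f(Z)+Df(Z)\Gamma^{1/2}Ww+O_p(1/n).$$
Since $Ww$ ranges over the ball of radius $r$, the leading terms trace out the Wald ellipsoid. This proves the first claim.

For $k=1$, the matrix $W$ is a vector, and by symmetry we may take $w\ge0$. Write $\Gamma^{1/2}\nabla g(Z)=s\nu$ with $|\nu|=1$, and $H=\Gamma^{1/2}\nabla^2g(Z)\Gamma^{1/2}$. Then $\sqrt n\,s$ has a positive limit in probability, and $\|H\|=O_p(1/n)$. The expectation in (4) equals
$$g(Z)+s\,w\,\nu^\top W+\tfrac12(w^2+1)W^\top HW+O_p(n^{-3/2}).$$
On the feasible set,
$$r-w\,\nu^\top W\ge\tfrac12(r-w)+\tfrac r8|W-\nu|^2,$$
and the term involving $H$ is Lipschitz in $(W,w)$ with constant $O(\|H\|)$. Moving away from $(\nu,r)$ can therefore gain at most $O(\|H\|^2/s)=O_p(n^{-3/2})$. The minimum is handled in the same way at $(-\nu,r)$. So the endpoints are
$$g(Z)\pm rs+\tfrac12(r^2+1)\nu^\top H\nu+O_p(n^{-3/2}).$$
The common shift cancels in the length. Finally, $s$ equals the Wald standard error times $1+O_p(1/n)$. ∎

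**Proof of Theorem 4(b).** By the change of coordinates, take $\theta=0$ and $\Gamma=I$. A valid interval for the original problem is also valid for the transformed one. Write $\phi=u^\top\{f-f(0)\}$ and $\sigma=\sigma_u(0)$.

*A two-point bound.* Fix a small $\varepsilon>0$, depending only on $\alpha$. If $|x|\le\varepsilon$, the total variation distance between $N(x,I)$ and $N(0,I)$ is at most $\varepsilon$. Under $N(0,I)$, the interval $J$ then covers the target values at both $0$ and $x$ with probability at least $1-2\alpha-\varepsilon$. Hence
$$\mathrm E_0\operatorname{length}(J)\ge(1-2\alpha-\varepsilon)\max_{|x|\le\varepsilon}|\phi(x)|. \tag{11}$$

*General degree.* Consider the finite-dimensional space of polynomials $\phi$ of degree at most $D$ with $\phi(0)=0$. Both $\sigma$ and the maximum in (11) are norms on it. The quantity $\mathrm E_0\operatorname{length}(u^\top\mathcal R)$ is a finite seminorm on it. Equivalence of norms gives both inequalities.

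*Degree two.* After a rotation, $\phi(x)=a^\top x+\tfrac12\sum_j\kappa_jx_j^2$ and $\sigma^2=|a|^2+\tfrac12\sum_j\kappa_j^2$. We have
$$\mathrm E\,s(u)^2=|a|^2+\sum_j\kappa_j^2\le2\sigma^2,\qquad\lambda(u)^2\le2\sigma^2.$$
The interval (5) contains $u^\top\mathcal R$, and its expected length is at most $\sqrt2\,(2r_\alpha+r_\alpha^2+k)\,\sigma$.

For the lower bound, the maximum in (11) is at least $\varepsilon|a|$, because $\phi(x)-\phi(-x)=2a^\top x$. It remains to treat the quadratic part, for which we use a random-sign mixture as in [17]. Suppose some $\kappa_j$ is nonzero. Replacing $\phi$ by $-\phi$ if necessary, assume that $\Lambda^2=\sum_j(\kappa_j^+)^2\ge\tfrac12\sum_j\kappa_j^2$.

Give the mean independent coordinates $x_j=\pm(\varepsilon\kappa_j^+/\Lambda)^{1/2}$, with equally likely signs. The chi-square divergence of the resulting mixture from $N(0,I)$ is
$$\prod_j\cosh(x_j^2)-1\le e^{\varepsilon^2/2}-1,$$
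so their total variation distance is at most $\varepsilon$. By symmetry, $\phi(x)=a^\top x+\varepsilon\Lambda/2$ is at least $\varepsilon\Lambda/2$ with prior probability at least $1/2$.

Under the mixture, the upper endpoint of $J$ is thus at least $u^\top f(0)+\varepsilon\Lambda/2$ with probability at least $(1-\alpha)/2$. Under $N(0,I)$, this event occurs together with coverage of $u^\top f(0)$ with probability at least $(1-3\alpha)/2-\varepsilon$. That number is positive for small $\varepsilon$.

The expected length is therefore at least a constant times $\max(|a|,\Lambda)$, and $\max(|a|,\Lambda)\ge\sigma/\sqrt2$. ∎

## Appendix 5 Failure of the uncorrected procedures

**Proof of Proposition 1(a).** Take $p=2$, $\beta=(t,1)$ with $t>0$, $\mu_c=(x_c,-tx_c)$, and $\Omega=\Sigma_c=\operatorname{diag}(1,0)$. Every $\delta_c$ is zero.

Let the rows of $L$ be an orthonormal basis of the contrasts. Write $\hat a=L\hat x=Lx+\eta$ and $\hat t=t+\xi$, where $\eta$ and $\xi$ are independent standard Gaussians. Then $L\hat\delta=\hat a\xi+t\eta$, and its delta method covariance is $\hat a\hat a^\top+\hat t^2I$. As $|Lx|\to\infty$ along a ray, the Wald statistic converges in law to
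$$\xi^2+\frac{t^2}{(t+\xi)^2}\,\chi^2_{m-2},$$
with $\xi$ independent of the chi-square variable.

For $m=10$, the 5% critical value is below $17$. With $t=2$, the limit exceeds $17$ whenever $-3\le\xi\le-1$ and $\chi^2_8>4$. This event has probability above $0.157\times0.857>0.13$.

As $m\to\infty$, the limiting rejection probability tends to $\Pr[|t+\xi|<t]$, which approaches $1/2$ as $t$ grows. ∎

**Proof of Proposition 1(b).** Take $p=m+1$, with basis vectors $e_0,\ldots,e_m$, and set
$$\beta=(1,\ldots,1),\quad\Omega=\omega^2\operatorname{diag}(0,1,\ldots,1,0),\quad\mu_c=e_{c-1}-e_c,\quad\Sigma_c=\tau^2e_{c-1}e_{c-1}^\top.$$
Then $\delta=0$, and $\hat\mu_c=\hat x_ce_{c-1}-e_c$ with independent $\hat x_c\sim N(1,\tau^2)$.

A candidate parameter at finite Mahalanobis distance from the data has $\mu_c'=x_ce_{c-1}-e_c$ and $\beta_0'=\beta_m'=1$. It gives $\delta=0$ exactly when $\beta_c'=x_1\cdots x_c$ for all $c$, which forces $\prod_cx_c=1$.

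Let $\omega\to\infty$ with the standardized errors fixed. The minimizing $x$ stays bounded, by comparison with the true parameter. So the likelihood ratio statistic converges to $\chi^2_{m-1}+\Delta^2/\tau^2$, where $\Delta$ is the distance from $\hat x$ to the set $\{x:\prod_cx_c=1\}$.

The function $h(y)=\log\max(|y|,1/2)$ is 2-Lipschitz, and $\sum_ch(x_c)\ge0$ on that set. Hence
$$\Delta\ge-\frac1{2\sqrt m}\sum_ch(\hat x_c).$$
Since $\mathrm E\,h(\hat x_c)=-\tau^2/2+o(\tau^2)$ as $\tau\to0$, we can fix $\tau$ so that this mean equals some $-\gamma<0$. By the law of large numbers, the limiting statistic is at least $m\{1+\gamma^2/(4\tau^2)-o_p(1)\}$. The critical value is $m+O(\sqrt m)$. Choosing $m$ large and then $\omega$ large makes the coverage arbitrarily small. ∎
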